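# Recruitment Markets That Clear in Few Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A recruiter who can tolerate missing its hiring target may send all of its offers in one batch. With a target of $M$, it then misses by about $\sqrt M$. We ask how much of this error further rounds of offers can remove when many recruiters compete for the same candidates. Offers are irrevocable, candidates have independent private preferences, and the final matching must be stable for the realized numbers of hires.

For every fixed number of rounds $T$, we determine the worst-case order of the average error. In acyclic markets, which include all markets where one side agrees on a ranking of the other, it is $\Theta(M^{1/(T+1)})$. Our policy runs in polynomial time, and in $O(\log M)$ rounds it brings the error down to $O(\log M)$, whatever the size of the market. In general markets the error is $\Theta(\sqrt M)$, as with a single batch, and polylogarithmic error requires polynomially many rounds in $M$.

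## 1 Introduction

Hiring and admissions seasons are short. Candidates need time to answer, so there is room for only a few rounds of offers. A recruiter who must never exceed its target can make no more offers than it has open seats, and may finish with most of them empty. Kehne, Procaccia and Wang [15] therefore proposed treating the target as a soft constraint, and studied how to choose a single batch of offers under a penalty for deviating from it.

Their model has one recruiter and one round, and its acceptance probabilities are given. In a market, those probabilities depend on what the competitors do, and this matters most once there is a second round. A recruiter who turns to its waitlist takes candidates from other recruiters, who then turn to their own waitlists. One recruiter's correction becomes another's error, and errors from many sources can accumulate along these chains. It is thus unclear whether a large market gains anything from a few extra rounds.

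### 1.1 Our Approach and Results

We keep the soft targets and independent candidates of [15], and allow $m$ recruiters and $T$ rounds. No candidate may be passed over for a weaker one by a recruiter she would rather join. Subject to this requirement, we minimize the expected $L_1$ loss per recruiter, that is, the distance between its number of hires and its target. For targets of at most $M$, there are three regimes.

| Market | Worst-case loss, $T$ fixed | Rounds needed for loss $O(\log^2 M)$ |
|---|---|---|
| One recruiter | $M^{2^{-T}}$, up to a factor $\log M$ | $\Theta(\log\log M)$ |
| Acyclic | $\Theta(M^{1/(T+1)})$ | $\Theta(\log M/\log\log M)$ |
| General | $\Theta(\sqrt M)$ | $M^{\Omega(1)}$ |

The first row is a baseline with a known counterpart in sequential analysis. The other two are our contribution.

Theorem 1 gives a policy with loss $O(TM^{1/(T+1)})$ in every acyclic market. The bound does not depend on the number of recruiters, the number of candidates, or the acceptance probabilities. Theorem 2 shows that it is optimal up to a factor polynomial in $T$. Theorem 3 shows that once preferences can form cycles, no fixed number of rounds improves on one batch by more than a constant factor.

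### 1.2 Related Work

**A single recruiter.** Purohit, Gollapudi and Raghavan [19] study sequential and parallel offers under a hard target. Kehne et al. [15] and Epstein and Ma [11] study one batch under a soft target, including rules that make offers in order of value. Bartroff [4] finds the exponent $2^{-T}$ for sampling a Brownian motion in stages until it crosses a boundary. Our Proposition 2 is a coarse analogue of his result.

**Markets with limited time.** Roth and Xing [20] document how slow turnaround of offers obstructs deferred acceptance [14]. Baswana et al. [5] describe a national admissions system that runs several rounds to refill vacated seats. Che and Koh [8] analyze one-round equilibria under enrollment uncertainty. Dai and Jordan [10] combine soft targets with several rounds, and their model is the closest to ours. In it, offers cannot be held between rounds and justified envy may arise. They show that extra rounds benefit recruiters, whereas we ask for the optimal rate.

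**Round complexity.** In distributed models, exact stability requires polynomially many rounds in the size of the market [16]. Faster algorithms tolerate blocking pairs [13, 18]. We tolerate none and relax the capacities instead, as Nguyen and Vohra [17] do to restore existence with couples. Babaioff, Gil and Romm [3] bound rounds of interviews, which unlike offers commit no one. Our one-round bound follows the standard approach of clearing expected demand with cutoffs [2]. We know of no earlier multi-round bound that improves on it independently of market size.

**Techniques.** We use vacancy chains [6], the nonexpansiveness of stable matching [12] via an observation of Crandall and Tartar [9], and a covariance bound by resampling in the style of Efron and Stein (see [7]). We prove the versions that we need.

## 2 Problem Formulation

There are $n$ candidates and $m$ recruiters. Recruiter $j$ has a target $M_j\in\{1,\dots,M\}$ and a public list of candidates, in decreasing order of their values $x_{ij}$. The list ends with $M_j$ *fallback* candidates, who are on no other list and always accept. Hiring one stands for leaving a seat empty after exhausting the list.

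Candidate $i$ has a private *type* $\omega_i$, which is a ranking of the recruiters that she finds acceptable. Types are drawn independently from known distributions, which may differ across candidates.

In each of $T$ rounds, a *policy* chooses new offers for all recruiters. Offers are never withdrawn. After each round, every candidate reports the offer that she *holds*, namely her best acceptable offer so far. The *history* consists of the offers, the reports, and the policy's random bits. After round $T$, each candidate is hired by the recruiter whose offer she holds.

Candidate $i$ has *justified envy* if she prefers an acceptable recruiter $j$ to her outcome, and $j$ has hired someone below her on its list. A policy is *stable* if justified envy has probability zero. Writing $N_j$ for the number of hires of $j$, the outcome is then a stable matching for the capacities $N_j$. A policy is *value-ordered* if each recruiter's offers always form a prefix of its list, as in the xGREEDY rule of [15]. Such policies are stable.

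The total loss, and the optimal loss per recruiter, are
$$L:=\sum_{j}|N_j-M_j|,\qquad \ell_T:=\frac1m\,\inf \mathbb E[L],$$
where the infimum is over stable $T$-round policies.

A *pair* $(i,j)$ consists of a recruiter $j$ and a candidate $i$ on its list. A market is *acyclic* if, for every possible type profile, the pairs have a linear order with two properties:

- each recruiter's pairs appear in the order of its list;
- each candidate's acceptable pairs appear in her order of preference.

This is the condition of globally ranked pairs [1], imposed separately on each profile. It holds if recruiters share common values $x_{ij}=x_i$, whatever the candidates' preferences. It also holds if candidates share a ranking of recruiters, whatever the values and whichever recruiters each candidate finds acceptable.

Throughout, $\lesssim$ and $\gtrsim$ hide universal constants only.

## 3 Theoretical Results

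All of our upper bounds are attained by value-ordered policies, and all of our lower bounds hold against every stable policy. Proofs appear in Appendix A.

### 3.1 One Round or One Recruiter

Soft targets are necessary for any guarantee that is independent of the acceptance probabilities. With them, one round already achieves a good deal.

**Proposition 1.**

(a) *For all $T$, $M$ and $\epsilon\in(0,1)$, there is a market with one recruiter in which every stable $T$-round policy that never exceeds the target has $\mathbb E[L]\ge(1-\epsilon)M$.*

(b) *In every market, $\ell_1\le\sqrt{M+1}$.*

Without competition, each round roughly takes the square root of the remaining deficit.

**Proposition 2.** *With one recruiter, $\ell_T\lesssim M^{2^{-T}}\log(2M)$. If $M^{2^{-T}}\ge81$, then some such market has $\ell_T\gtrsim 2^{-T}M^{2^{-T}}$.*

### 3.2 Acyclic Markets

#### 3.2.1 A Policy with Shrinking Caps

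Each recruiter must decide how far down its list to go, anticipating whom it will later lose to others. Our policy forecasts this by simulating the rest of the market. In the simulation for round $t$, each recruiter carries at most $w_t$ open seats past its current offers. Any further open seats are written off, and so are any excess hires.

Fix *caps* $w_1,w_2,\dots$. A *plan of depth $t$* is a sequence of cutoff vectors $0=a^0\le a^1\le\dots\le a^t$. The pair $(i,j)$ has *stage $s$* if the position of $i$ on the list of $j$ lies in $(a^{s-1}_j,a^s_j]$. It is *tentative* if that position exceeds $a^t_j$.

The *run* of the plan on a profile $\omega$ maintains a *room* $r_j$ for each recruiter, initially $M_j$. It also maintains a bit $z_i$ for each candidate and counters $u_{js},o_{js}$, all initially zero. It processes the pairs in an order given by acyclicity. Each recruiter $j$ additionally has *checkpoints* $(j,1),\dots,(j,t)$, in this order. Checkpoint $(j,s)$ comes after the pairs of $j$ of stage at most $s$, and before its other pairs. The steps are as follows.

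- At a pair $(i,j)$, nothing happens if $z_i=1$ or $j$ is unacceptable to $i$. Otherwise:
  - if $r_j>0$, then $j$ hires $i$, we set $z_i=1$, and $r_j$ decreases by one;
  - if $r_j=0$ and the pair has stage $s$, then $j$ still hires $i$, we set $z_i=1$, and $o_{js}$ increases by one;
  - if $r_j=0$ and the pair is tentative, nothing happens.
- At checkpoint $(j,s)$, we move $(r_j-w_s)_+$ units from $r_j$ to $u_{js}$.

The *balance* of recruiter $j$ is
$$R_j:=(\text{room of $j$ just before checkpoint }(j,t))-o_{jt}.$$
Nothing is written off for $j$ at stage $t$ exactly when $0\le R_j\le w_t$. The policy aims for the middle of this window.

**Algorithm 1** SHRINKINGCAPS

**Require:** An acyclic market and a number of rounds $T$

1. Set $\Delta\leftarrow M^{1/(T+1)}$, $a^0\leftarrow0$, and $w_t\leftarrow\lceil4\Delta^{T+1-t}\rceil$ for $0\le t\le T$.
2. For $t=1,\dots,T$:
   1. Set $a^t\leftarrow a^{t-1}$.
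   2. While some $j$ with an unexhausted list has $\mathbb E[R_j\mid\text{history}]>(w_t+1)/2$ under the plan $(a^1,\dots,a^t)$, increase $a^t_j$ by one.
   3. Each $j$ makes offers down to position $a^t_j$, and the reports are observed.

**Theorem 1.** *In every acyclic market and for every $T\ge1$, SHRINKINGCAPS satisfies*
$$\mathbb E[L]\le170\,T\,M^{1/(T+1)}\,m.$$
*The set of candidates that it hires differs from the set hired in the stable matching for the exact targets by at most $85\,TM^{1/(T+1)}m$ candidates in expectation. If the type distributions are listed explicitly, the policy can be implemented in randomized polynomial time, at the cost of adding $1$ to both bounds.*

In particular, $T=\lceil\log_2(2M)\rceil$ rounds give loss $O(\log(2M))$ per recruiter.

The theorem also controls the objective of [15], which is the value of the hires minus $\lambda$ times the loss. Suppose that values are common and lie in $[0,1]$. The recruiters' total expected objective is then at least the expected value achieved by running deferred acceptance to completion, minus $O((1+\lambda)TM^{1/(T+1)})$ per recruiter.

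The proof rests on two properties of a vacancy chain in an acyclic market. However long it is, it shifts each balance by at most one, and it is written off at most once in the entire market. A covariance inequality combines these to bound the write-offs of round $t$ by $O(w_{t-1}/w_t)$ per recruiter. It does not require any individual balance to be concentrated.

#### 3.2.2 A Matching Lower Bound

**Theorem 2.** *If $M^{1/(T+1)}\ge480T^3$, there is an acyclic market with*
$$\ell_T\gtrsim T^{-7}M^{1/(T+1)}.$$
*In this market both sides have common, public rankings. Each candidate is on at most two lists, and her only private information is at most one fair coin that decides whether a recruiter is acceptable.*

In the construction, a group of vacancies travels down a long chain of recruiters and accumulates noise. The noise decides whether smaller groups are released into side chains, where the pattern repeats. There are $T+1$ levels. A policy must therefore commit to some level before seeing the outcome of the previous one, or leave vacancies unfilled.

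### 3.3 General Markets

When preferences can form cycles, a few vacancies may pass back and forth between two recruiters until almost all of their hires have been replaced. A small correction then creates fresh noise of order $\sqrt M$.

**Theorem 3.** *If $M\ge576T^4$, there is a market with $2T+1$ recruiters, in which each candidate is on at most two lists, with*
$$\ell_T\gtrsim T^{-5}\sqrt M.$$

Polylogarithmic loss thus requires $M^{1/10-o(1)}$ rounds. When each candidate is on a bounded number of lists, polynomially many rounds also suffice.

**Proposition 3.** *If each candidate is on at most $d$ lists and $T\ge d$, then $\ell_T\lesssim dM/T+\log(2T)$.*

## 4 Discussion

Soft targets can substitute for time in a whole market, and preferences determine how well they do so. If one side agrees on a ranking, as in admission by examination score, a market of any size nearly clears in $O(\log M)$ rounds. Without acyclicity, even a small market may gain little from its waitlists.

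Our guarantees concern the average recruiter, and bounding the largest deviation remains open. The policy is coordinated and relies on correct priors. We do not study whether recruiters would choose to follow it. The gaps that are polynomial in $T$ remain to be closed. Finally, we do not know whether the dependence on $d$ in Proposition 3 can be removed.

## A Proofs

### A.1 Preliminaries

Call a candidate a *coin* for recruiter $j$ if she has two possible types that differ only with respect to $j$. In one she is *willing*, meaning that $j$ is her first choice. In the other, $j$ is unacceptable.

**Lemma 1.** *Conditional on the history after any round, the types are independent, and a coin for $j$ who has had no offer from $j$ keeps her prior distribution. Under a stable policy, almost surely, if $j$ hires someone listed below a coin for $j$, then $j$ has made that coin an offer.*

*Proof.* Once the random bits are fixed, the event that a given history occurs is an intersection of events, each concerning one type. This gives independence. The reports of a coin do not depend on her type until $j$ makes her an offer. If $j$ skips her and hires someone lower, she is therefore willing with positive conditional probability, and then has justified envy. □

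Every atom of $\mathrm{Bin}(\nu,1/2)$ has mass at most $1/\sqrt\nu$. We use the following consequence.

**Lemma 2.** *Let $X\sim\mathrm{Bin}(\nu,1/2)$. There is an integer $s\in[0,\nu/2]$ such that $\mathbb P(X\le s)\ge\frac1{8T}$, and $\mathbb P(X\ge s+g)\ge1-\frac1{4T}$ for every integer $0\le g\le\frac{\sqrt\nu}{8T}$.*

*Proof.* Take the least $s$ with the first property. By symmetry, $s\le\nu/2$. Then $\mathbb P(X<s+g)\le\frac1{8T}+g/\sqrt\nu$. □

### A.2 Proof of Proposition 1

**Part (a).** Let the list begin with $TM+1$ coins, each willing with probability $\epsilon/T$. A policy that never exceeds the target makes at most $M$ offers per round, since all of them may be accepted. Some coin thus receives no offer, so by Lemma 1 no fallback candidate is hired. The expected number of hires is at most $TM\cdot\epsilon/T=\epsilon M$.

**Part (b).** Start with no offers. While some $j$ has $\mathbb E[N_j]<M_j-\frac12$, add the next candidate on its list. There is one, because an exhausted list gives $N_j\ge M_j$. Each addition raises $\mathbb E[N_j]$ by at most one and raises no other expectation. At termination, $|\mathbb E[N_j]-M_j|\le\frac12$ for all $j$. Since $N_j$ is a sum of independent indicators, $\mathbb E(N_j-M_j)^2\le\mathbb E[N_j]+\frac14\le M+1$. □

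### A.3 Proof of Proposition 2

**Upper bound.** We may assume $T\le M$, since $M^{2^{-M}}\le2$. Let $G=81\ln(2M)$, $B_0=\max(M,G)$ and $B_t=\sqrt{GB_{t-1}}$. The $B_t$ are nonincreasing, and $G\le B_T\le GM^{2^{-T}}$. We aim to keep the deficit after round $t$ in $[0,B_t]$.

Let $D$ be the deficit before round $t$. If $D\le B_t$, make no offers. Otherwise put $y=\frac49B_t$, and make offers to the shortest next block whose number of acceptances $X$ has mean $\mu\ge D-y-1$. The unused fallback candidates guarantee that this block exists, and $\mu<D-y$. Bernstein's inequality gives
$$\mathbb P(|X-\mu|>y)\le2\exp\Big(-\frac{y^2}{2B_{t-1}+2y/3}\Big)\le2(2M)^{-6}.$$

If $|X-\mu|\le y$, the new deficit lies in $[0,2y+1]\subseteq[0,B_t]$. Otherwise we stop. Since $\mathbb E(D-X)^2\le2M^2$, Cauchy–Schwarz shows that stopping adds at most $1/(4M^2)$ per round to the expected loss. Hence $\mathbb E[L]\le B_T+1$.

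**Lower bound.** Take target $M$ and a list of $8M$ fair coins, followed by the fallback candidates. Let $\delta_t=M^{2^{-t}}/81$, so that $\delta_{t-1}=81\delta_t^2$ and $\delta_T\ge1$. Say that round $t$ ends *badly* if a fallback candidate holds an offer, or the number of holders differs from $M$ by at least $\delta_t$. Round $0$ ends badly.

Suppose that round $t-1$ ended badly. An excess or a fallback hire persists. So assume that the deficit is at least $\delta_{t-1}$ and that round $t$ makes $k$ new offers, all to coins. If $k\le\delta_{t-1}/2$, round $t$ ends badly. Otherwise it fails to do so with probability at most $(2\delta_t+1)/\sqrt k\le\sqrt2/3<1/2$. Thus round $T$ ends badly with probability at least $2^{-T}$.

If a fallback candidate is hired, so is every willing coin. By Hoeffding's inequality there are at least $2M$ of these, except with probability $e^{-M}\le2^{-T-1}$. Therefore $\mathbb E[L]\ge2^{-T-1}\delta_T$. □

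### A.4 Proof of Theorem 1

**Notation.** A run does not depend on which admissible order is used. Indeed, if the relative order of two steps is not prescribed, then they act on disjoint variables or one of them does nothing, so they commute.

At the end of the run of a plan of depth $t$, let $z^t$ be the vector of bits, and define
$$D_t:=\sum_j(u_{jt}+o_{jt}),\qquad\Lambda_t:=\sum_{s\le t}\sum_j(u_{js}+o_{js}).$$
Adding a stage can change the earlier counters, so $\Lambda_t$ need not equal $D_1+\dots+D_t$. The *state* of a run is the vector $y=(r,z,u,-o)$.

We use four lemmas, proved in Appendices A.4.1–A.4.4. The first says that discrepancies between runs never grow.

**Lemma 3 (Nonexpansiveness).** *Every step of a run is a monotone map of the state, and does not increase $\ell_1$ distances between states.*

The second lets us account for one stage at a time.

**Lemma 4 (Adding a Stage).** *Run a plan of depth $t$ and its truncation to depth $t-1$ on the same profile. Then $\Lambda_t\le\Lambda_{t-1}+2D_t$ and $\|z^t-z^{t-1}\|_1\le D_t$.*

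In the last two lemmas, expectations are conditional on the history before round $t$.

**Lemma 5 (Balance).** *The cutoffs chosen in round $t$ satisfy $\mathbb E[R_j]\le3w_t/4$ for every $j$, and $\mathbb E[R_j]\ge w_t/4$ whenever $a^t_j>a^{t-1}_j$. This remains true if the algorithm uses estimates of $\mathbb E[R_j]$ with error at most $1/2$.*

**Lemma 6 (Write-off Bound).** *If the cutoffs satisfy the conclusion of Lemma 5, then $\mathbb E[D_t]\le64\,m\,w_{t-1}/w_t$.*

**Bounding the loss.** Extend the plan chosen by the policy with $a^{T+1}=a^T$ and $w_{T+1}=0$, and run it on the true profile. No tentative pair results in a hire, so each candidate is hired by her best acceptable offer. This run therefore reproduces the actual outcome. Every room ends at zero, which gives
$$N_j=M_j-\sum_su_{js}+\sum_so_{js}.$$
Together with Lemma 4 and $\Lambda_0=0$, this yields
$$L\le\Lambda_{T+1}\le2\sum_{t=1}^{T+1}D_t.$$

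We have $D_{T+1}\le mw_T\le5\Delta m$, and $w_{t-1}/w_t\le5\Delta/4$ for $t\le T$. Lemma 6 now gives
$$\sum_{t=1}^{T+1}\mathbb E[D_t]\le80T\Delta m+5\Delta m\le85T\Delta m.\tag{1}$$

**Comparing with the exact targets.** The run of depth $0$ takes each acceptable pair whose candidate is free and whose recruiter has room. Its outcome is stable for the targets $M_j$. By induction along the order, every stable matching agrees with it on every pair. Lemma 4 gives $\|z^{T+1}-z^0\|_1\le\sum_tD_t$, and (1) proves the second claim.

**Runtime.** Each round makes at most $nm$ increments. By Lemma 1, we can sample profiles conditional on the history, one candidate at a time. Since $|R_j|\le n$, Hoeffding's inequality shows that polynomially many samples make all estimates accurate to $1/2$, except with probability $1/(2n)$. Lemma 6 applies to each round whose estimates are accurate. Both quantities in the theorem are always at most $2n$, so failures add at most $1$ to their expectations. □

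#### A.4.1 Proof of Lemma 3

At an acceptable pair $(i,j)$, put $\sigma=r_j+z_i$. The steps can be written as
$$\begin{aligned}
\text{tentative pair:}\quad&z_i\leftarrow\min(\sigma,1),&&r_j\leftarrow(\sigma-1)_+;\\
\text{pair of stage }s:\quad&z_i\leftarrow1,&&r_j\leftarrow(\sigma-1)_+,\quad-o_{js}\leftarrow-o_{js}+\min(\sigma-1,0);\\
\text{checkpoint }(j,s):\quad&u_{js}\leftarrow u_{js}+(r_j-w_s)_+,&&r_j\leftarrow\min(r_j,w_s).
\end{aligned}$$
Each such map $\Phi$ is monotone and preserves the sum of the coordinates. By monotonicity, both $\Phi(y)$ and $\Phi(y')$ lie between $\Phi(y\wedge y')$ and $\Phi(y\vee y')$. Hence
$$\|\Phi(y)-\Phi(y')\|_1\le\mathbf 1^\top\big(\Phi(y\vee y')-\Phi(y\wedge y')\big)=\mathbf 1^\top(y\vee y'-y\wedge y')=\|y-y'\|_1.\qquad\square$$

#### A.4.2 Proof of Lemma 4

Delete the stage-$t$ counters from the state of the deeper run. In the shallower run, regard the checkpoints $(j,t)$ as doing nothing. The update rules of the two runs then differ in two situations only.

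- At an acceptable pair of stage $t$ with $r_j=z_i=0$, the deeper rule sets $z_i=1$. It also adds one to $o_{jt}$.
- At checkpoint $(j,t)$, the deeper rule lowers $r_j$. It adds the same amount to $u_{jt}$.

The deeper run thus follows the rules of the shallower one, interleaved with perturbations of total $\ell_1$ size $D_t$. By Lemma 3, the final states are within distance $D_t$. This gives the bound on $z$, and also $\Lambda_t-D_t\le\Lambda_{t-1}+D_t$. □

#### A.4.3 Proof of Lemma 5

Write $w=w_t\ge4$.

**The effect of one increment.** We claim that, on every profile, increasing $a^t_k$ lowers $R_k$ by at most one and lowers no other balance. Let $(i,k)$ be the pair that ceases to be tentative. Place checkpoint $(k,t)$ immediately before this pair in the old run, and immediately after it in the new run. The runs agree before these two steps, so $R_k$ drops by at most one.

If $k$ is unacceptable to $i$, the runs agree throughout. Otherwise, let $r$ and $z$ be the values of $r_k$ and $z_i$ before the two steps. Afterwards, the new run has $z_i=1$, and the old and new rooms satisfy
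$$(\min(r,w)+z-1)_+\le\min\big((r+z-1)_+,w\big).$$
So the rooms and bits of the new run dominate those of the old run. Their updates are monotone and do not involve the counters, so the domination persists. For $j\ne k$, the new run therefore has at least as much room at checkpoint $(j,t)$, and its increments $(1-\sigma)_+$ of $o_{jt}$ are no larger. This proves the claim.

**The final cutoffs.** If the list of $j$ is exhausted, its $M_j$ fallback candidates are hired before checkpoint $(j,t)$, so $R_j\le0$. Otherwise, termination of the loop gives $\mathbb E[R_j]\le w/2+1\le3w/4$.

If $j$ was incremented, then $\mathbb E[R_j]>w/2$ just before its last increment. By the claim, $\mathbb E[R_j]\ge w/2-1\ge w/4$ from then on. □

#### A.4.4 Proof of Lemma 6

Condition on the history before round $t$. The plan and the offer held by each candidate are now fixed, and the types are independent by Lemma 1.

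**Reducing to a covariance.** If $o_{jt}>0$, then $j$ has no room at checkpoint $(j,t)$. Hence $o_{jt}=(-R_j)_+$ and $u_{jt}=(R_j-w_t)_+$. Put $F_j=u_{jt}-o_{jt}$, so that $D_t=\sum_j|F_j|$.

If $F_j>0$, then $R_j>w_t$. If $F_j<0$, then $R_j<0$ and $a^t_j>a^{t-1}_j$. In both cases, Lemma 5 gives $F_j(R_j-\mathbb E[R_j])\ge\frac{w_t}4|F_j|$. Therefore
$$\frac{w_t}4\,\mathbb E[D_t]\le\sum_j\mathbb E\big[F_j(R_j-\mathbb E[R_j])\big].\tag{2}$$

**The influence of one candidate.** Starting the run with $z_i=1$ has the same effect on rooms and counters as making every recruiter unacceptable to $i$. The resulting balances and counters do not depend on $\omega_i$. By Lemma 3, the state of this run stays within distance one of the original state at every step. By the triangle inequality, profiles $\omega,\omega'$ that differ only in coordinate $i$ satisfy
$$\max_j|R_j(\omega)-R_j(\omega')|\le2,\qquad\sum_j|F_j(\omega)-F_j(\omega')|\le2.\tag{3}$$

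**Few candidates have any influence.** Say that $i$ *moves* if the run hires her at a pair that is tentative or has stage $t$. If she does not move, she is hired by the recruiter whose offer she currently holds, or by nobody if she holds none. The run is then the same as if all other recruiters were unacceptable to her. Consequently, if $i$ moves under neither $\omega$ nor $\omega'$, then $F(\omega)=F(\omega')$.

Let $\omega^{(i)}$ be $\omega$ with coordinate $i$ resampled independently. By (3) and a union bound,
$$\mathbb E\sum_j|F_j(\omega)-F_j(\omega^{(i)})|\le4\,\mathbb P(i\text{ moves}).\tag{4}$$

Recruiter $j$ enters stage $t$ with room at most $w_{t-1}$; for $t=1$ this holds because $w_0\ge M$. Its number of stage-$t$ hires equals that room minus $R_j$. If it has any pairs of stage $t$, then $\mathbb E[R_j]\ge0$, so it expects at most $w_{t-1}$ such hires. It also makes at most $w_t\le w_{t-1}$ tentative hires. Thus
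$$\sum_i\mathbb P(i\text{ moves})\le2mw_{t-1}.\tag{5}$$

**Bounding the covariance.** Write $R_j-\mathbb E[R_j]=\sum_i\xi_{ij}$, where
$$\xi_{ij}=\mathbb E[R_j\mid\omega_1,\dots,\omega_i]-\mathbb E[R_j\mid\omega_1,\dots,\omega_{i-1}].$$
Independence and (3) give $|\xi_{ij}|\le2$. The variable $F_j(\omega^{(i)})$ does not involve $\omega_i$, and $\xi_{ij}$ averages to zero over $\omega_i$. Hence $\mathbb E[F_j(\omega^{(i)})\,\xi_{ij}]=0$. By (4) and (5), the right side of (2) equals
$$\sum_i\sum_j\mathbb E\big[(F_j(\omega)-F_j(\omega^{(i)}))\,\xi_{ij}\big]\le8\sum_i\mathbb P(i\text{ moves})\le16\,mw_{t-1}.\qquad\square$$

### A.5 A Framework for Theorems 2 and 3

**Incumbents and waitlists.** All targets equal $M$. Each list consists of the recruiter's *incumbents*, followed by its *waitlist*. An incumbent always finds her own recruiter acceptable.

Each candidate is an incumbent of at most one recruiter and is on the waitlist of at most one other. A candidate on the waitlist of $j$ is either a fair coin for $j$, or *sure*, meaning that she is always willing. She is an *outsider* if she is nobody's incumbent. Every waitlist ends with the $M$ fallback candidates, which we omit from descriptions.

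**Tree markets.** The recruiters are partitioned into *modules*, which form a complete $b$-ary tree with levels $0,\dots,T$. Each level has positive integer parameters $f_t$ and $h_t$. We require the following.

- Each module at level $t$ has an *entry* recruiter, whose waitlist starts with $h_t$ sure candidates and then a coin.
- For $t\ge1$, exactly $f_t$ incumbents of this entry are sure candidates on waitlists of the parent module. No other candidates link different modules.
- The entry of the root has $M-f_0$ incumbents, and every other recruiter has $M$. We reach these numbers by adding incumbents who are on no waitlist.
- A leaf is a single recruiter, whose waitlist consists of $h_T$ sure outsiders and one outsider who is a coin.

The *coins of a module* are the coins on its waitlists.

**Flows.** Fix the types. A *flow* $\phi$ lets each recruiter $j$ take the first $\phi_j$ willing candidates on its waitlist. Let $e_{jk}$ be the number of incumbents of $k$ among them. The *load* of $k$ is $\sum_je_{jk}$, plus $f_0$ if $k$ is the entry of the root. The *inflow* $I_v$ of module $v$ is the number of incumbents that its parent takes from it, or $f_0$ for the root.

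The *reference flow* $\phi^*$ is the least flow in which each $\phi^*_j$ equals the load of $j$. It exists because loads are monotone in the flow and never exceed $M$. Stars indicate quantities in this flow. Within a module, $\phi^*$ depends only on the module's coins and its inflow, and is nondecreasing in the inflow.

**Lemma 7 (Round Lemma).** *Consider a tree market with $f_t\ge2h_t$ and $b^th_t=H$ for all $t$. Suppose that each module $v$, at level $t$, has the following properties.*

*(Toll) For each coin of $v$, on the waitlist of $j$ say, there is a set $A\subseteq v$ that contains $j$ and the entry, such that no incumbent of $A$ is on a waitlist in $v\setminus A$. Moreover, the coin is preceded on the waitlist of $j$ by $h_t$ sure candidates who are not incumbents of $A$.*

*(Switch) For each child $v'$ there are events $\mathrm{On}_{v'}$ and $\mathrm{Off}_{v'}$, determined by the coins of $v$, with probabilities at least $1-\frac1{2T}$ and $\frac1{16T}$ respectively. When the inflow of $v$ is $f_t$, the reference flow gives $v'$ inflow $f_{t+1}$ on $\mathrm{On}_{v'}$, and inflow $0$ on $\mathrm{Off}_{v'}$.*

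*Then every stable $T$-round policy has $\mathbb E[L]\ge H/(132T^2)$.*

Leaves have both properties automatically.

#### A.5.1 Proof of Lemma 7

**Outcomes are close to the reference flow.** In the absence of justified envy, the waitlist hires of each recruiter form a prefix of its willing waitlisted candidates. The outcome therefore defines a flow $\phi$.

If $\phi_j>0$, then $j$ hires all of its incumbents who are not taken by others, so $N_j-M=\phi_j-\mathrm{load}_j$. If $\phi_j=0$, then $N_j\le M-\mathrm{load}_j$. In either case,
$$|\phi_j-\mathrm{load}_j|\le|N_j-M|.\tag{6}$$
Since both flows take prefixes, (6) implies
$$\sum_k|e_{jk}-e^*_{jk}|\le|\phi_j-\phi^*_j|\le|N_j-M|+\sum_k|e_{kj}-e^*_{kj}|.$$
Sum this over all $j$ at levels $0,\dots,t-1$. Terms with both indices at these levels cancel. Writing $L_v$ for the loss within module $v$, we obtain
$$\sum_{v\text{ at level }t}\big(L_v+|I_v-I^*_v|\big)\le L.\tag{7}$$

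**Mistakes are costly.** A module is *opened* in the first round in which one of its coins receives an offer from the recruiter who has her on its waitlist. For $v$ at level $t$, let $E_v$ be the event that one of the following holds:

1. $I^*_v=f_t$, and $v$ is never opened;
2. $I^*_v=0$, and a coin of $v$ is hired from the waitlist.

In the first case, Lemma 1 shows that the entry makes at most $h_t$ waitlist hires. Then (6) gives $L_v\ge I_v-h_t$. In the second case, sum $\phi_j-\mathrm{load}_j$ over the set $A$ from (Toll). Hires of incumbents of $A$ by members of $A$ cancel, so the sum is at least $h_t-I_v$. Then (6) gives $L_v\ge h_t-I_v$.

Since $f_t\ge2h_t$, both cases yield $L_v+|I_v-I^*_v|\ge h_t$. By (7),
$$\frac1{b^t}\sum_{v\text{ at level }t}\mathbb P(E_v)\le\frac{\mathbb E[L]}H.\tag{8}$$

**Opening early causes mistakes.** For a module $v$ other than the root, let $C_v$ be the event that $v$ is opened and its parent was not opened in any earlier round. Condition on a history after which the policy opens $v$ in this way, and fix one of the coins whose offer opens it.

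By Lemma 1, the coins of $v$ and of its parent are still independent and fair. So with probability at least $\frac1{32T}$, the fixed coin is willing and $\mathrm{Off}_v$ holds. She is then hired from the waitlist. Also $I^*_v=0$ by monotonicity, because inflows at each level $t$ never exceed $f_t$. Hence
$$\mathbb P(C_v)\le32T\,\mathbb P(E_v).\tag{9}$$

**There are too few rounds.** Fix a path $v_0,\dots,v_T$ from the root to a leaf. With probability at least $1/2$, all of $\mathrm{On}_{v_1},\dots,\mathrm{On}_{v_T}$ hold, and then $I^*_{v_t}=f_t$ for every $t$. On this event, if some $v_t$ is never opened, then $E_{v_t}$ occurs. Otherwise $T+1$ modules are opened within $T$ rounds, so some $C_{v_t}$ occurs. By (9),
$$\frac12\le33T\sum_{t=0}^T\mathbb P(E_{v_t}).$$
Averaging over all paths and applying (8) gives $\frac12\le33T(T+1)\,\mathbb E[L]/H$. □

### A.6 Proof of Theorem 2

We build a tree market with
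$$b=\lfloor M^{1/(T+1)}/6\rfloor\ge80T^3,\qquad h_t=b^{T+1-t},\qquad f_t=5(T+1-t)h_t.$$
Thus $H=b^{T+1}$, and $f_t=bf_{t+1}+5h_t$ for $t<T$.

**The modules.** Fix $t<T$. Write $h=h_t$, $f=f_t$, $g=f_{t+1}$ and $K=800T^4b^{T-1-t}$. Let $s$ be given by Lemma 2 for $\nu=2Kh$, and note that $\sqrt\nu/(8T)=5Tb^{T-t}\ge g$. Put $\theta=h+s-Kh\le h$. We check below that $\theta\ge0$.

A module is a chain of $b$ *segments*, one for each child. A segment consists of recruiters $P_1,Q_1,\dots,P_K,Q_K,Q_{K+1}$, in this order. We write $P_{K+1}$ for the first recruiter of the next segment. After the last segment, $P_{K+1}$ is an additional recruiter whose waitlist contains only fallback candidates. The entry is the first recruiter of the first segment.

Let $[c:J]$ denote $c$ sure candidates who are incumbents of $J$. The waitlists are as follows.

| Recruiter | Waitlist |
|---|---|
| $P_k$, $1\le k\le K$ | $[h:Q_k]$, then $2h$ coins who are incumbents of $Q_k$, then $[f:P_{k+1}]$ |
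| $Q_1$ | $[h:P_2]$, then $[f:Q_2]$ |
| $Q_k$, $2\le k\le K$ | $[2h:P_{k+1}]$, then $[f:Q_{k+1}]$ |
| $Q_{K+1}$ | $[\theta:P_{K+1}]$, then $[g:\text{entry of the child}]$, then $[f:P_{K+1}]$ |

No recruiter has more than $3f_0=15(T+1)b^{T+1}\le(6b)^{T+1}\le M$ incumbents on waitlists, and the entry of the root has none. So the required numbers of incumbents can be met.

**Common rankings.** Order all recruiters level by level, and as above within each module. Waitlists contain incumbents of later recruiters only, so all candidates' preferences agree with this order.

Order the candidates by placing first the incumbents who are on no waitlist, then the waitlists in the order of their recruiters, and last the fallback candidates. Sort each recruiter's incumbents accordingly. Every list then agrees with this single order, so the market is acyclic.

**Verifying (Toll).** For a coin on the waitlist of $P_k$, let $A$ consist of $P_k$ and all earlier recruiters of the module.

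**Verifying (Switch).** Consider the reference flow with inflow $f$. Vacancies only move forward, so no load exceeds $f$, and no recruiter in a segment reaches its fallback candidates. Each segment passes at most $g$ to its child and the rest to the next segment. The first recruiter of any given segment therefore has load $f'\ge f-bg=5h$.

In this segment, let $X_k$ be the number of willing coins on the waitlist of $P_k$. Put $Y_k=\sum_{l\le k}(X_l-h)$ and $X=\sum_kX_k\sim\mathrm{Bin}(\nu,1/2)$. Let $\mathcal G$ be the event that $|Y_k|\le h$ for all $k\le K$. Kolmogorov's inequality gives
$$1-\mathbb P(\mathcal G)\le\frac{\nu}{4h^2}=\frac{400T^4}{b^2}\le\frac1{16T}.$$
By Lemma 2, the events
$$\mathrm{On}=\mathcal G\cap\{X\ge s+g\},\qquad\mathrm{Off}=\mathcal G\cap\{X\le s\}$$
have the required probabilities. In particular, $\mathrm{Off}$ is nonempty. This forces $s\ge Kh-h$, so $\theta\ge0$.

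On $\mathcal G$, we claim that for each $k\le K$, recruiter $P_k$ has load at least $3h$, and $Q_k$ takes exactly $h+Y_k$ incumbents of $Q_{k+1}$. We argue by induction on $k$.

- The load of $P_1$ is $f'\ge3h$. For $k\ge2$, conservation of flow shows that $P_k$ has load $f'-(h+Y_{k-1})\ge3h$.
- Since $h+X_k\le3h$, recruiter $P_k$ takes exactly $h+X_k$ incumbents of $Q_k$.
- The load of $Q_k$ is therefore $2h+Y_1$ if $k=1$, and $3h+Y_k$ otherwise. After its first block, $h+Y_k\ge0$ remains.

So $Q_{K+1}$ has load $h+Y_K=\theta+X-s$, and the child has inflow $\min(g,(X-s)_+)$. This proves (Switch).

**Counting recruiters.** Level $t<T$ has at most $b^t\cdot4bK=3200T^4b^T$ recruiters, and level $T$ has $b^T$. Hence $m\lesssim T^5b^T$, and Lemma 7 gives
$$\ell_T\gtrsim\frac{b^{T+1}}{T^2\cdot T^5b^T}\gtrsim T^{-7}M^{1/(T+1)}.\qquad\square$$

### A.7 Proof of Theorem 3

We build a tree market with $b=1$ and
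$$h_t=h:=\Big\lfloor\frac{\sqrt M}{8T(T+2)}\Big\rfloor\ge1,\qquad f_t=(T+2-t)h\le\frac{\sqrt M}{8T}.$$
Let $s$ be given by Lemma 2 for $\nu=M$.

**The modules.** A module at level $t<T$ consists of its entry $P$ and one more recruiter $Q$.

| Recruiter | Waitlist |
|---|---|
| $P$ | $h$ sure outsiders, then all $M$ incumbents of $Q$, as coins |
| $Q$ | $[s:P]$, then $[f_{t+1}:\text{entry of the child}]$ |

The required numbers of incumbents can be met because $s+f_t\le M$. Property (Toll) holds with $A=\{P,Q\}$.

**Verifying (Switch).** Let $X$ be the number of willing coins, and put $g=f_{t+1}=f_t-h>0$. With inflow $f_t$, the reference flow satisfies
$$\phi^*_P=f_t+\min(\phi^*_Q,s),\qquad\phi^*_Q=\min(\phi^*_P-h,\,X).$$
Thus $\phi^*_Q=\min\big(g+\min(\phi^*_Q,s),\,X\big)$. Since $g>0$, the only solution is $\phi^*_Q=\min(g+s,X)$. The child has inflow $g$ when $X\ge s+g$, and inflow $0$ when $X\le s$. Lemma 2 gives the required probabilities.

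We have $m=2T+1$ and $H=h\gtrsim\sqrt M/T^2$. Lemma 7 yields $\ell_T\gtrsim T^{-5}\sqrt M$. □

### A.8 Proof of Proposition 3

Say that a new offer *tempts* a candidate if she finds it acceptable and prefers it to whatever she held at the start of the round. In each round, every recruiter with a deficit $D>0$ makes offers to the shortest next block in which the number $X$ of tempted candidates has conditional mean at least $D/2$. This block exists because at least $D$ fallback candidates are unused. Its mean is less than $D/2+1$.

**The excess.** By Lemma 1, $X$ is conditionally a sum of independent indicators, so $\mathbb E[2^{X-D}]\le e^{D/2+1}2^{-D}\le e$. A recruiter gains holders only in rounds in which it makes offers. Its final excess $Y_j=(N_j-M_j)_+$ therefore satisfies $2^{Y_j}\le1+\sum2^{X-D}$, where the sum is over those rounds. By Jensen's inequality, $\mathbb E[Y_j]\le y:=\log_2(1+eT)$.

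**The deficit.** Every tempted candidate is eventually hired, and each is tempted at most $d$ times. The expected number of tempting offers is thus at most $dm(M+y)$. In each round, its conditional expectation is at least half of the total deficit. So some round starts with expected total deficit at most $2dm(M+y)/T$.

The total number of holders never decreases, so the same bound applies to the final value of $\mathbb E\sum_j(M_j-N_j)$. Since $L=\sum_j(M_j-N_j)+2\sum_jY_j$ and $T\ge d$,
$$\ell_T\le\frac{2dM}T+4y.\qquad\square$$
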